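\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbf R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ii}{\mathrm i}

\title{\bf Auxiliary Problem Principle of Augmented Lagrangian with Arbitrarily Varying Core Functions: Convergence, Finite Length and Last-Iterate Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The varying auxiliary problem principle (VAPP-AL) of Zhao, Zhu and Jiang (2015) is a linearized augmented Lagrangian method whose core function may change at every step. Its main convergence theorem asks only that the cores be uniformly strongly convex and smooth. We show that this theorem is false as stated. We then prove two convergence theorems under the same hypothesis on the cores, with no monotonicity or summability condition on their variation. The first allows any smooth convex coupling objective together with, for example, polyhedral or coordinatewise separable nonsmooth terms. For explicit constant parameters, the primal-dual sequence has finite length and converges to a saddle point. The KKT residual, infeasibility and objective error of the last iterate are $o(1/t)$, and the upper bound on the dual step is sharp up to an absolute factor. For general nonsmooth terms, we give one problem on which every constant choice of parameters fails. The second theorem covers such terms on bounded sets: with a prescribed increasing penalty, the primal sequence has finite length and converges to a solution, and the dual sequence approaches the set of multipliers.
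\end{abstract}

\section{Introduction}
We study the block structured convex program
\[
\mbox{(P):}\qquad \min\ G(u)+\sum_{i=1}^N J_i(u_i)\quad\mbox{s.t.}\quad Au=\sum_{i=1}^N A_iu_i=b,\quad u_i\in U_i\subset\RR^{n_i}.
\]
The smooth function $G$ couples the blocks, $J=\sum_iJ_i$ may be nonsmooth, $U=\prod_iU_i\subset\RR^n$, and $A\in\RR^{m\times n}$ is nonzero. We write (SP) for the separable case $G=0$.

The auxiliary problem principle of Cohen and Zhu \cite{CZ} replaces the minimization of the augmented Lagrangian by one linearized step, regularized by the Bregman distance of a core function. An additive core splits this step into $N$ independent problems. Zhao, Zhu and Jiang \cite{ZZJ} proposed to choose a new core $K^k$ at each iteration, for instance from current curvature information, and called the method VAPP-AL.

Their main theorem \cite[Theorem 2]{ZZJ} assumes that $G+J$ is coercive on $U$, that $b\in\operatorname{int}A(U)$, and that each $K^k$ is $\beta$-strongly convex with $B$-Lipschitz gradient. It asserts convergence to a saddle point whenever the primal step $\epsilon$, the penalty $\gamma$ and the dual step $\rho$ satisfy
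\begin{equation}\label{old}
0<\epsilon<\beta/(B_G+\gamma\|A\|^2),\qquad 0<\rho<(1+\delta)\gamma,\qquad 0<\delta\le1 ,
\end{equation}
where $B_G$ is the Lipschitz constant of $\nabla G$. The proof uses weights with $\delta\le m^{k+1}\le(\beta/B)m^k$ for all $k$. Such weights exist only if $\beta=B$, in which case all the cores generate the same Euclidean distance. Example~\ref{ex1} below shows that the statement itself fails. Three lines of earlier work bear on what can be proved instead.

\begin{itemize}
\item {\bf Fixed core methods}\\
Convergence for a fixed core goes back to \cite{CZ}. For a Euclidean core and $G=0$, the method is a Chambolle--Pock iteration with extrapolation parameter $\gamma/\rho$. Its parameter range was enlarged by Banert, Upadhyaya and Giselsson \cite{BUG} and by Upadhyaya \cite{Up}. These proofs measure the distance to a solution in one fixed geometry.

\item {\bf Variable metric methods}\\
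Combettes and V\~u \cite{CV}, Banert, Bo\c t and Csetnek \cite{BBC}, Gu and Yamashita \cite{GY}, and Suzuki and Ono \cite{SO} allow the metric to change. They require it to be monotone, or monotone up to factors $1+\eta_k$ with $\sum_k\eta_k<\infty$. This excludes even alternation between two metrics. For problems without the coupling constraint, Mukkamala and Ochs \cite{MO} obtain convergence of the iterates with varying Bregman kernels under the Kurdyka--\L ojasiewicz (KL) property.

\item {\bf Small dual step methods}\\
Hong and Luo \cite{HL} and Hong et al.\ \cite{BSUMM} use a potential made of primal and dual gaps. They need an error bound, which restricts the form of the smooth objective. Zhang and Luo \cite{ZL} treat any smooth objective, even a nonconvex one, over a polyhedron. They add an averaging sequence to the algorithm, and obtain stationarity of limit points and an $O(1/\sqrt t)$ bound on the best residual.
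\end{itemize}

Our goal is to prove convergence when successive cores are unrelated. We obtain the following results.
\begin{enumerate}
\item Suppose that the nonsmooth part has an exchange property, which holds whenever each block is scalar or polyhedral. Then VAPP-AL with explicit constant parameters converges to a saddle point along a path of finite length (Theorem~\ref{main}). We need no coercivity or Slater condition beyond the existence of a saddle point, and no error bound or KL property.
\item In the same setting, the squared step of the last iterate is $o(1/t^2)$ (Theorem~\ref{last}). The rates stated in \cite{ZZJ} are $O(1/t)$ for the best squared step, and $o(1/t)$ for the last one with special quadratic cores.
\item The upper bound on $\rho$ has the right order, and without a hypothesis on $J$ no constant parameters suffice (Examples~\ref{ex1} and~\ref{ex2}).
\item For arbitrary $J$, bounded $U$ and a Slater condition, an increasing penalty restores convergence of the whole primal sequence (Theorem~\ref{general}).
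\end{enumerate}

Several ingredients have earlier sources. Our potential adapts those of \cite{HL,ZL}. The exchange argument comes from proximity theorems in linear and separable optimization \cite{CGST,HS}. Lemma~\ref{chain} is a length bound of the kind known for self-contracted curves \cite{MP,DDDL,ST}, which were applied to algorithms in \cite{BD}. Finite nets of directions and induction on the dimension both appear in that literature; we use the lemma as a tool and claim no priority for it. Single-loop multiplier methods with increasing penalty appear in \cite{YFC}. The main new step is Lemma~\ref{potential}(ii). It shows that the saddle point operator is, up to a controlled error, a subgradient of the potential. This makes length bounds available for a primal-dual method.

Section 2 states the assumptions and the method. Section 3 proves the main theorem, and Section 4 gives the rates. Section 5 contains the counterexamples and treats general nonsmooth terms. Section 6 concludes.

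\section{VAPP-AL with Arbitrarily Varying Core Functions}
\subsection{Preliminaries}
Vector norms are Euclidean and matrix norms are spectral. Let $\iota_U$ be the indicator function of $U$, and put $H=J+\iota_U$, $F=G+H$ and
\[
L(u,p)=F(u)+\ip{p}{Au-b},\qquad L_\gamma(u,p)=L(u,p)+\tfrac\gamma2\|Au-b\|^2 .
\]
For differentiable $f$, let $D_f(x,y)=f(x)-f(y)-\ip{\nabla f(y)}{x-y}$. If $f$ is convex on $\RR^n$ with $B_f$-Lipschitz gradient, then \cite[Theorem 2.1.5]{Ne}
\begin{equation}\label{coco}
\|\nabla f(x)-\nabla f(y)\|^2\le B_f\min\{2D_f(x,y),\ \ip{\nabla f(x)-\nabla f(y)}{x-y}\}.
\end{equation}

\begin{assumption}\label{A1}
$U$ is closed and convex, and $J$ is proper, convex and l.s.c.\ with $\dom J\cap U\neq\emptyset$. The function $G$ is convex on $\RR^n$ with $B_G$-Lipschitz gradient. The Lagrangian $L$ has a saddle point.
\end{assumption}

We write $w=(u,p)$. A saddle point is denoted by $w^*=(u^*,p^*)$, and $F^*=F(u^*)$.

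\subsection{The method for (P)}
\begin{assumption}\label{A2}
There are $0<\beta\le B$ such that every $K^k:\RR^n\to\RR$ is $\beta$-strongly convex with $B$-Lipschitz gradient.
\end{assumption}

The cores may depend on the iterates in any way. If the two properties are known only on $U$, our convergence results hold with $B^2/\beta$ in place of $B$, because the cores enter only through Lemma~\ref{step}.

\medskip
\noindent\rule{\textwidth}{1.2pt}\\
{\bf VAPP-AL} \cite{ZZJ}\\[-6pt]
\rule{\textwidth}{0.4pt}\\
Choose $u^0\in U$ and $p^0\in\RR^m$. {\bf For} $k=1,2,\dots$ {\bf do}
\begin{align*}
u^k&=\arg\min_{u\in U}\ \ip{\nabla G(u^{k-1})}{u}+J(u)+\ip{p^{k-1}+\gamma(Au^{k-1}-b)}{Au}+\tfrac1\epsilon D_{K^k}(u,u^{k-1}),\\
p^k&=p^{k-1}+\rho(Au^k-b).
\end{align*}
\rule{\textwidth}{1.2pt}

\subsection{The exchange property and practical problems}
\begin{assumption}\label{A3}
There is $\theta\ge1/\|A\|$ such that for all $x,y\in\dom H$ some $z\in\RR^n$ satisfies
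\[
Az=A(y-x),\qquad \|z\|\le\theta\|A(y-x)\|,\qquad H(x+z)+H(y-z)\le H(x)+H(y).
\]
\end{assumption}

This assumption involves neither $G$ nor $b$.

\begin{proposition}\label{class}
Assumption~\ref{A3} holds in each of the following cases.
\begin{itemize}
\item[(i)] $H(u)=H_0(u)+\sum_{i=1}^l\psi_i(\ip{c_i}{u})$, where $H_0$ is polyhedral convex and the $\psi_i:\RR\to\RR\cup\{+\infty\}$ are convex. Here $\theta$ does not depend on the $\psi_i$.
\item[(ii)] $H$ is invariant under translations by a subspace $Z$ with $AZ=A\RR^n$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) We use Hoffman's bound \cite{Ho}: for each matrix $M$ there is $\theta$ such that every nonempty set $\{\zeta:M\zeta\le h\}$ has a point of norm at most $\theta\|(-h)_+\|$.

Let $\mathcal F$ consist of the finitely many linear forms on $\RR^{n+1}$ that define $\operatorname{epi}H_0$, together with the forms $(u,\tau)\mapsto\ip{c_i}{u}$. Put $X=(x,H_0(x))$ and $Y=(y,H_0(y))$. Consider the following system in $\zeta=(z,\tau)$:
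\[
Az=A(y-x),\qquad \min\{0,f(Y-X)\}\le f(\zeta)\le\max\{0,f(Y-X)\}\quad(f\in\mathcal F).
\]
Its matrix does not depend on $x,y$. It is solved by $Y-X$, and $0$ can violate only the equation. Hence it has a solution with $\|\zeta\|\le\theta\|A(y-x)\|$.

For each $f\in\mathcal F$, the numbers $f(X+\zeta)$ and $f(Y-\zeta)$ lie between $f(X)$ and $f(Y)$, and their sum is $f(X)+f(Y)$. So $X+\zeta$ and $Y-\zeta$ belong to $\operatorname{epi}H_0$, which gives the required inequality for $H_0$. Convexity gives it for each $\psi_i$.

(ii) Take the solution $z\in Z$ of $Az=A(y-x)$ with least norm.
\end{proof}

Case (i) covers (P) whenever each block is either scalar, with arbitrary $J_i$ and $U_i$, or polyhedral. It includes the three applications in \cite{ZZJ}: the fused LASSO SVM, $l_1$-regularized logistic regression and the dual SVM. Newton type cores are admissible once their eigenvalues are clipped to $[\beta,B]$. Case (ii) allows arbitrary $J_1,\dots,J_{N-1}$ when $J_N=0$, $U_N=\RR^{n_N}$ and $A_N$ is onto.

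\section{Convergence Analysis for Constant Parameters}
\begin{theorem}\label{main}
Let Assumptions~\ref{A1}--\ref{A3} hold, and let $\epsilon,\gamma,\rho>0$ satisfy
\begin{equation}\label{par}
\epsilon\le\frac{\beta}{B_G+\gamma\|A\|^2},\qquad
\frac{36\,\theta^2B_G^2\,\epsilon}{\beta}\le\rho\le\frac{\epsilon\gamma^2}{36\,\theta^2B}.
\end{equation}
Then the sequence $w^k=(u^k,p^k)$ generated by VAPP-AL converges to a saddle point of $L$. Moreover, for every saddle point $w^*$,
\[
\sum_{k\ge1}\|w^k-w^{k-1}\|\le\Gamma\big(\|w^1-w^0\|+\|w^1-w^*\|\big),
\]
where $\Gamma$ depends only on $n+m,\theta,B_G,\beta,B,\epsilon,\gamma,\rho$.
\end{theorem}

The interval for $\rho$ is nonempty exactly when $\gamma\ge36\,\theta^2B_G\sqrt{B/\beta}$. For (SP), every $\gamma$ is allowed and the lower bound on $\rho$ disappears. In general, any prescribed $\rho>0$ is admissible if $\gamma$ is large and $\epsilon$ takes its largest value. Note that \eqref{par} and $\theta\|A\|\ge1$ imply
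\begin{equation}\label{cons}
\rho\le\gamma/36,\qquad \theta^2B_G\le\gamma/36 .
\end{equation}

The proof needs six lemmas. For $k\ge1$, put
\[
a^k=Au^k-b,\qquad e_k=\big(\tfrac1\epsilon\ip{\nabla K^k(u^k)-\nabla K^k(u^{k-1})}{u^k-u^{k-1}}\big)^{1/2}.
\]

\begin{lemma}\label{step}
Let Assumptions~\ref{A1} and~\ref{A2} and the first condition in \eqref{par} hold. Then there is $g^k\in\partial_uL_\gamma(u^k,p^{k-1})$ with $\|g^k\|\le2\sqrt{B/\epsilon}\,e_k$, and
\[
\beta\|u^k-u^{k-1}\|^2\le\epsilon e_k^2\le B\|u^k-u^{k-1}\|^2,\qquad
L_\gamma(u^k,p^{k-1})\le L_\gamma(u^{k-1},p^{k-1})-\tfrac12e_k^2 .
\]
\end{lemma}

\begin{proof}
Put $\Delta=u^k-u^{k-1}$ and $z=\nabla K^k(u^k)-\nabla K^k(u^{k-1})$. The bounds on $e_k$ follow from Assumption~\ref{A2}, and \eqref{coco} gives $\|z\|^2\le B\epsilon e_k^2$. The smooth part $S$ of $L_\gamma(\cdot,p^{k-1})=S+H$ has a $(\beta/\epsilon)$-Lipschitz gradient. By optimality, $\xi=-\nabla S(u^{k-1})-z/\epsilon\in\partial H(u^k)$. Adding
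\[
H(u^k)\le H(u^{k-1})+\ip{\xi}{\Delta},\qquad S(u^k)\le S(u^{k-1})+\ip{\nabla S(u^{k-1})}{\Delta}+\tfrac{\beta}{2\epsilon}\|\Delta\|^2
\]
gives the descent inequality. Finally, $g^k=\nabla S(u^k)+\xi$ has norm at most $(\beta\|\Delta\|+\|z\|)/\epsilon\le2\sqrt{B/\epsilon}\,e_k$.
\end{proof}

We now build a potential that does not involve the cores. Fix $\mu>0$; it appears only in the analysis and will tend to $0$. Split $F=G_\mu+H_\mu$ with $G_\mu=G-\frac\mu2\|\cdot\|^2$ and $H_\mu=H+\frac\mu2\|\cdot\|^2$. The convex set $\mathcal R=A(\dom H)-b$ contains $0$. For $c\in\RR^n$ and $r\in\mathcal R$, let
\[
v(c,r)=\min\{\ip cx+H_\mu(x):Ax-b=r\}.
\]
By strong convexity the minimizer $x(c,r)$ exists and is unique, and $v(\cdot,r)$ is continuously differentiable with gradient $x(\cdot,r)$. The function $v(c,\cdot)$ is convex.

\begin{lemma}\label{sens}
Under Assumptions~\ref{A1} and~\ref{A3}, for all $c,c'\in\RR^n$ and $r,r'\in\mathcal R$,
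\[
\big|[v(c,r)-v(c,r')]-[v(c',r)-v(c',r')]\big|\le\theta\|c-c'\|\,\|r-r'\| .
\]
\end{lemma}

\begin{proof}
Let $x=x(c,r)$ and $y=x(c,r')$, and take $z$ from Assumption~\ref{A3}. Then $y-z$ is feasible for $r$ and $x+z$ is feasible for $r'$. By strong convexity, the objective at each of these points exceeds the corresponding minimum by at least $\frac\mu2\|y-x-z\|^2$. Adding the two inequalities and using the exchange inequality gives
\[
\|y-x-z\|^2\le\tfrac12\big(\|x+z\|^2+\|y-z\|^2-\|x\|^2-\|y\|^2\big)=\|z\|^2-\ip{y-x}{z}.
\]
Thus $\|y-x\|^2\le\ip{y-x}{z}$, so $\|x(c,r)-x(c,r')\|\le\theta\|r-r'\|$ for every $c$. Integrate along the segment from $c$ to $c'$.
\end{proof}

Define
\begin{gather*}
\phi(c,p,r)=v(c,0)-v(c,r)-\ip pr-\tfrac\gamma2\|r\|^2,\qquad E(c,p)=\max_{r\in\mathcal R}\phi(c,p,r),\\
\Psi(u,p)=L_\gamma(u,p)+2E(\nabla G_\mu(u),p).
\end{gather*}
The maximum is attained, since computing it amounts to minimizing a strongly convex l.s.c.\ function of $x$. Call the maximizer $r(c,p)$. Strong concavity gives
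\begin{equation}\label{conc}
\phi(c,p,r)\le E(c,p)-\tfrac\gamma2\|r-r(c,p)\|^2\qquad(r\in\mathcal R).
\end{equation}
Below, $O(\mu)$ denotes a term bounded by $\mu$ times a quantity that may depend on the points involved but not on $\mu$.

\begin{lemma}\label{potential}
Let Assumptions~\ref{A1} and~\ref{A3} hold, and let $\gamma\ge8\theta^2B_G$. Let $g\in\partial_uL_\gamma(u,p)$, $a=Au-b$ and $c=\nabla G_\mu(u)$. Then:
\begin{itemize}
\item[(i)] $\|r(c,p)-a\|\le\theta\|g\|/\gamma$.
\item[(ii)] For all $u'\in\dom H$ and $p'\in\RR^m$,
\[
\Psi(u,p)-\Psi(u',p')\le\ip{g}{u-u'}-\ip{a}{p-p'}+\frac{3\theta^2}{\gamma}\|g\|^2+4\theta^2B_G\|a\|^2+O(\mu).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) The hypothesis on $g$ says that $u$ minimizes $\ip{c-g}{x}+H_\mu(x)+\ip{p+\gamma a}{Ax}$ over $x$. Hence, for $r\in\mathcal R$,
\begin{equation}\label{tilt}
v(c-g,a)=\ip{c-g}{u}+H_\mu(u),\qquad v(c-g,r)\ge v(c-g,a)-\ip{p+\gamma a}{r-a}.
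\end{equation}
By Lemma~\ref{sens}, $v(c,r)-v(c,a)\ge-\ip{p+\gamma a}{r-a}-\theta\|g\|\|r-a\|$. Equivalently,
\begin{equation}\label{near}
\phi(c,p,r)-\phi(c,p,a)\le\theta\|g\|\|r-a\|-\tfrac\gamma2\|r-a\|^2 .
\end{equation}
For $r=r(c,p)$, the left side is at least $\frac\gamma2\|r-a\|^2$ by \eqref{conc}. This proves (i).

(ii) The right side of \eqref{near} is at most $\theta^2\|g\|^2/(2\gamma)$. Therefore
\[
\Psi(u,p)\le F(u)+2[v(c,0)-v(c,a)]-\ip pa-\tfrac\gamma2\|a\|^2+\tfrac{\theta^2}\gamma\|g\|^2 .
\]
Put $a'=Au'-b$, $c'=\nabla G_\mu(u')$ and $h=\|a'-a\|$. Use $E(c',p')\ge\phi(c',p',\frac{a+a'}2)$, the convexity of $v(c',\cdot)$ and the parallelogram law to get
\[
\Psi(u',p')\ge F(u')+2[v(c',0)-v(c',a)]+[v(c',a)-v(c',a')]-\ip{p'}{a}-\tfrac\gamma2\|a\|^2+\tfrac\gamma4h^2 .
\]
By Lemma~\ref{sens}, the first bracket is at least $v(c,0)-v(c,a)-\theta\|a\|\|c'-c\|$. By Lemma~\ref{sens} and \eqref{tilt}, the second bracket satisfies
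\begin{align*}
v(c',a)-v(c',a')&\ge v(c-g,a)-v(c-g,a')-\theta h(\|c'-c\|+\|g\|)\\
&\ge\ip{c-g}{u-u'}+H_\mu(u)-H_\mu(u')-\theta h(\|c'-c\|+\|g\|).
\end{align*}
Let $D=D_G(u',u)$. Then $D_{G_\mu}(u',u)=D+O(\mu)$, and $\|c'-c\|\le\sqrt{2B_GD}+O(\mu)$ by \eqref{coco}. Combining these estimates,
\begin{align*}
\Psi(u',p')-\Psi(u,p)\ge{}&\ip{g}{u'-u}-\ip{a}{p'-p}+\big[D-\theta\sqrt{2B_GD}\,(2\|a\|+h)\big]\\
&+\tfrac\gamma4h^2-\theta h\|g\|-\tfrac{\theta^2}\gamma\|g\|^2+O(\mu).
\end{align*}
The bracket is at least $-\frac12\theta^2B_G(2\|a\|+h)^2\ge-4\theta^2B_G\|a\|^2-\frac\gamma8h^2$. Since $\frac\gamma8h^2-\theta h\|g\|\ge-2\theta^2\|g\|^2/\gamma$, (ii) follows.
\end{proof}

Under the hypotheses of Theorem~\ref{main}, put
\[
f_k=\sqrt\rho\,\|a^k\|,\qquad s_k=(e_k^2+f_k^2)^{1/2},\qquad \hat g^k=g^k+\rho A^\top a^k\in\partial_uL_\gamma(u^k,p^k).
\]
Since $\rho\|A\|^2\le\gamma\|A\|^2\le B/\epsilon$, we have
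\begin{equation}\label{ghat}
\|\hat g^k\|\le\sqrt{B/\epsilon}\,(2e_k+f_k)\le\sqrt{5B/\epsilon}\,s_k .
\end{equation}

\begin{lemma}\label{key}
Let the hypotheses of Theorem~\ref{main} hold, and put $C_0=15\theta^2B/(\epsilon\gamma)+4\theta^2B_G/\rho$. Let $1\le k\le j$, and let $(u,p)$ be either $w^j$ or a saddle point. Then
\[
\frac1{18}\sum_{i=k+1}^js_i^2\le\ip{\hat g^k}{u^k-u}-\ip{a^k}{p^k-p}+C_0s_k^2 .
\]
\end{lemma}

\begin{proof}
Write $c^i=\nabla G_\mu(u^i)$. Fix $i\ge2$ and let $r=r(c^i,p^{i-1})$. Lemma~\ref{potential}(i) gives $\|r-a^i\|\le\theta\|g^i\|/\gamma$. By Lemma~\ref{sens},
\[
E(c^i,p^{i-1})-E(c^{i-1},p^{i-1})\le\phi(c^i,p^{i-1},r)-\phi(c^{i-1},p^{i-1},r)\le\theta(B_G+\mu)\|u^i-u^{i-1}\|\|r\| .
\]
By \eqref{conc} and $p^i=p^{i-1}+\rho a^i$,
\[
E(c^i,p^i)-E(c^i,p^{i-1})\le\max_{r'\in\RR^m}\big\{-\rho\ip{a^i}{r'}-\tfrac\gamma2\|r'-r\|^2\big\}=-\rho\ip{a^i}{r}+\tfrac{\rho}{2\gamma}f_i^2 .
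\]
By Lemma~\ref{step}, $L_\gamma(w^i)-L_\gamma(w^{i-1})\le-\frac12e_i^2+f_i^2$. Put
\[
\tau_1=\theta B_G\sqrt{\epsilon/(\beta\rho)},\qquad \tau_2=(\theta/\gamma)\sqrt{\rho B/\epsilon}.
\]
Both are at most $1/6$ by \eqref{par}. Lemma~\ref{step} gives $\theta B_G\|u^i-u^{i-1}\|\le\sqrt\rho\,\tau_1e_i$ and $\sqrt\rho\,\|r-a^i\|\le2\tau_2e_i$. Adding the three estimates, the first two with weight $2$, and using \eqref{cons}, we obtain
\begin{align*}
\Psi(w^i)-\Psi(w^{i-1})&\le-(\tfrac12-4\tau_1\tau_2)e_i^2+(2\tau_1+4\tau_2)e_if_i-(1-\tfrac\rho\gamma)f_i^2+O(\mu)\\
&\le-\tfrac7{18}e_i^2+e_if_i-\tfrac{35}{36}f_i^2+O(\mu)\le-\tfrac1{18}s_i^2+O(\mu).
\end{align*}
The last step uses $e_if_i\le\frac13e_i^2+\frac34f_i^2$.

Lemma~\ref{potential}(ii) at a saddle point, where $g=0$ and $a=0$, gives $\Psi(w^*)\le\Psi(w^j)+O(\mu)$. So for both choices of $(u,p)$,
\[
\frac1{18}\sum_{i=k+1}^js_i^2\le\Psi(w^k)-\Psi(u,p)+O(\mu).
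\]
Apply Lemma~\ref{potential}(ii) at $w^k$ with $g=\hat g^k$, use \eqref{ghat}, and let $\mu\to0$ with $k$ and $j$ fixed.
\end{proof}

Up to the term $C_0s_k^2$, Lemma~\ref{key} confines all later iterates to a half-space. The next two lemmas turn this into a length bound.

\begin{lemma}\label{chain}
For every $d\ge1$ and $c\in(0,1]$ there is $\Lambda$ with the following property. Let $x_0,\dots,x_T\in\RR^d$ with $T\ge1$. For $0\le k<T$, let $\|\nu_k\|\le1$, $\ell_k\ge\|x_{k+1}-x_k\|$ and $h_k(x)=c\ell_k-\ip{\nu_k}{x-x_k}$. If $h_k(x_j)\le0$ whenever $k<j$, then $\sum_k\ell_k\le\Lambda\max_kh_k(x_0)$.
\end{lemma}

\begin{proof}
Write $S=\sum_k\ell_k$ and $\eta=\max_kh_k(x_0)\ge h_0(x_0)\ge0$. Call a set of indices \emph{$(r,\delta)$-flat} if its vectors $\nu_k$ all lie within distance $\delta$ of one $r$-dimensional subspace. By induction on $r$, we find $\delta_r>0$ and $\Lambda_r\ge1$, depending only on $r$ and $c$, such that $S\le\Lambda_r\eta$ whenever the whole index set is $(r,\delta_r)$-flat. The case $r=d$ is the lemma.

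For $r=0$, take $\delta_0=c/2$ and $\Lambda_0=1$. Then $c\ell_k\le\ip{\nu_k}{x_{k+1}-x_k}\le c\ell_k/2$, so $S=0$.

Let $r\ge1$, and suppose that all $\nu_k$ are within $\delta$ of a subspace $W$ of dimension $r$. Let $\Pi$ be the orthogonal projection onto $W$. Set
\[
\lambda=\Lambda_{r-1}+(1+\Lambda_{r-1})/c,\qquad \sigma=(\delta_{r-1}/\sqrt r)^r,\qquad \tau=1/(2r\lambda),
\]
and assume $\delta\sqrt r\le\sigma/2$. Going from left to right, split the indices into \emph{stages}, each a shortest interval that is not $(r-1,\delta_{r-1})$-flat. A final remainder is either empty or $(r-1,\delta_{r-1})$-flat.

\emph{Step 1: one stage.} Let $I=\{i,\dots,j\}$ be a stage, with $S_I=\sum_{k\in I}\ell_k$ and $\eta_I=\max_{k\in I}h_k(x_i)\ge0$. The induction hypothesis gives $S_I-\ell_j\le\Lambda_{r-1}\eta_I$. Also
\[
c\ell_j=h_j(x_i)+\ip{\nu_j}{x_i-x_j}\le\eta_I+(S_I-\ell_j).
\]
Hence $S_I\le\lambda\eta_I$. Choose $k_0\in I$ attaining $\eta_I$.

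Since $I$ is not flat, we can choose $k_1,\dots,k_r\in I$ successively so that each $\nu_{k_l}$ is farther than $\delta_{r-1}$ from the span of $\nu_{k_1},\dots,\nu_{k_{l-1}}$. The singular values of $V=[\nu_{k_1},\dots,\nu_{k_r}]$ are at most $\sqrt r$ and have product at least $\delta_{r-1}^r$. So they are at least $\sigma$, and those of $\Pi V$ are at least $\sigma/2$. Therefore the set
\[
\{\Pi(\nu_{k_0}+Vt):t\in[0,\tau]^r\}
\]
contains a closed ball of $W$ of radius $\sigma\tau/4$. It also lies in the ball of $W$ of radius $2$ about $0$.

Fix one $(\sigma\tau/4)$-net of the latter ball, the same for all stages, whose cardinality $M$ depends only on $r$ and $c$. Choose $t\in[0,\tau]^r$ such that $e=\Pi(\nu_{k_0}+Vt)$ belongs to the net, and call $e$ the \emph{label} of $I$. The affine function $\varphi_I=h_{k_0}+\sum_{l=1}^rt_lh_{k_l}$ satisfies
\begin{equation}\label{four}
\varphi_I(x_i)\ge\frac{S_I}{2\lambda},\qquad \varphi_I(x_k)\le0\ \ (k>j),\qquad \varphi_I(x_0)\le2\eta,\qquad \|\nabla\varphi_I+e\|\le2\delta .
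\end{equation}
For the first inequality we used $h_{k_l}(x_i)\ge-S_I$.

\emph{Step 2: one label.} Let $I_1,\dots,I_q$ be the stages with label $e$, in order. Let $z_1,\dots,z_q$ be their starting points, and put $z_{q+1}=x_0$ and $S(e)=\sum_lS_{I_l}$. Since $\sum_l\|z_{l+1}-z_l\|\le2S$, \eqref{four} gives
\[
\frac{S(e)}{2\lambda}-2\eta\le\sum_{l=1}^q\big[\varphi_{I_l}(z_l)-\varphi_{I_l}(z_{l+1})\big]\le\ip{e}{x_0-z_1}+4\delta S .
\]
Thus $S(e)\le4\lambda(\eta+2\delta S+\|z_1-x_0\|)$.

\emph{Step 3: all labels.} Order the labels by first appearance. Then $\|z_1-x_0\|$ is at most the sum of $S(e')$ over the labels $e'$ preceding $e$. By induction along this order, the total length $S'$ of the stages satisfies
\[
\eta+2\delta S+S'\le(1+4\lambda)^M(\eta+2\delta S).
\]
At the starting point of the remainder, every $h_k$ is at most $\eta+S'$. So the remainder has length at most $\Lambda_{r-1}(\eta+S')$. Hence $S\le\Lambda'(\eta+2\delta S)$, where $\Lambda'=(1+\Lambda_{r-1})(1+4\lambda)^M$ does not depend on $\delta$. Take $\delta_r=\min\{\sigma/(2\sqrt r),1/(4\Lambda')\}$ and $\Lambda_r=2\Lambda'$.
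\end{proof}

\begin{lemma}\label{length}
Let $x_k,y_k\in\RR^d$ and $s_k\ge0$ for $k\ge1$. Let $\omega_k>0$ be nonincreasing and let $C\ge1$. Suppose that for $1\le k\le j$,
\begin{gather}
\|x_{k+1}-x_k\|\le\omega_{k+1}s_{k+1},\qquad \|y_k\|\le Cs_k/\omega_k,\label{Ha}\\
Q(k,j):=\sum_{i=k+1}^js_i^2\le\ip{y_k}{x_k-x_j}+Cs_k^2 .\label{Hb}
\end{gather}
Then $s_{k+1}\le2Cs_k$, and $\sum_k\omega_ks_k\le\Gamma_0(\omega_1s_1+R)$, where $R=\sup_k\|x_k-x_1\|$ and $\Gamma_0$ depends only on $d$ and $C$. If \eqref{Hb} also holds with a fixed point $x_*$ in place of $x_j$, one may take $R=\|x_*-x_1\|$ instead.
\end{lemma}

\begin{proof}
Taking $j=k+1$ gives $s_{k+1}^2\le Cs_k(s_{k+1}+s_k)$, so $s_{k+1}\le2Cs_k$. In particular, all terms after a zero term vanish.

We select a sequence of \emph{nodes}, starting with $1$ and stopping if we reach a node with $s_k=0$. The successor $k^+$ of a node $k$ is the first $j>k$ such that $Q(k,j)\ge2Cs_k^2$ or $s_j\le s_k/2$. Call $k$ \emph{good} if $Q(k,k^+)\ge2Cs_k^2$. The terms strictly between $k$ and $k^+$ exceed $s_k/2$, and their squares sum to less than $2Cs_k^2$. So $k^+$ exists and these terms sum to at most $4Cs_k$. Consequently
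\[
s_{k^+}\le8C^2s_k,\qquad \sum_{k<i\le k^+}s_i\le12C^2s_k .
\]
If $k$ is not good, then $s_{k^+}\le s_k/2$. Now start from any node $k$ and sum $\omega_is_i$ over $i>k$, up to the next good node, or to the end if there is none. By a geometric series, this sum is at most $12C^2(1+16C^2)\omega_ks_k\le C_1\omega_ks_k$, where $C_1=204C^4$.

Let $k_0<\dots<k_{T-1}$ be the first $T$ good nodes, and let $k_T=k_{T-1}^+$. Put $\ell_t=C_1\omega_{k_t}s_{k_t}$ and $\nu_t=-\omega_{k_t}y_{k_t}/(Cs_{k_t})$. By \eqref{Hb},
\[
\ip{\nu_t}{x-x_{k_t}}\ge\ell_t/C_1
\]
for $x=x_j$ with $j\ge k_t^+$, and for $x=x_*$ in the second case. So Lemma~\ref{chain} applies to the points $x_{k_t}$ with $c=1/C_1$. Each $h_t$ is $1$-Lipschitz and is nonpositive at $x_{k_T}$, respectively at $x_*$. Hence
\[
\sum_t\ell_t\le\Lambda(\|x_{k_0}-x_1\|+R)\le\Lambda(C_1\omega_1s_1+R).
\]
As $T$ is arbitrary, $\sum_k\omega_ks_k\le(1+C_1)\omega_1s_1+\Lambda(C_1\omega_1s_1+R)$.
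\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{main}]
Put $\omega_k=1$, $C=18(\sqrt{6B/\beta}+C_0)$ and
\begin{equation}\label{scale}
x_k=\big(\sqrt{\beta/\epsilon}\,u^k,\ p^k/\sqrt\rho\big),\qquad y_k=18\big(\sqrt{\epsilon/\beta}\,\hat g^k,\ -\sqrt\rho\,a^k\big).
\end{equation}
Define $x_*$ from $w^*$ by the same scaling. Lemma~\ref{step} and \eqref{ghat} give \eqref{Ha}. Lemma~\ref{key} gives \eqref{Hb}, for $x_j$ and for $x_*$. Hence
\[
\sum_ks_k\le\Gamma_0(s_1+\|x_1-x_*\|).
\]
By Lemma~\ref{step}, $s_k$ lies between two positive multiples of $\|w^k-w^{k-1}\|$. This proves the length bound, so $w^k$ converges to some $(\bar u,\bar p)$. We have $a^k\to0$ and $\hat g^k\to0$, and $\partial F$ has a closed graph. Therefore $A\bar u=b$ and $0\in\partial F(\bar u)+A^\top\bar p$, so $(\bar u,\bar p)$ is a saddle point.
\end{proof}

\section{Complexity Analysis in Ergodic and Non-Ergodic Sense}
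In this section the hypotheses of Theorem~\ref{main} are in force. Let
\[
\mathrm{Err}_k=\operatorname{dist}\big(0,\partial F(u^k)+A^\top p^k\big)+\|Au^k-b\|+|F(u^k)-F^*| .
\]
The vector $\hat g^k-\gamma A^\top a^k$ belongs to $\partial F(u^k)+A^\top p^k$. The saddle point and subgradient inequalities give
\[
-\ip{p^*}{a^k}\le F(u^k)-F^*\le\ip{\hat g^k}{u^k-u^*}-\ip{p^k}{a^k}.
\]
Since $\{w^k\}$ is bounded, it follows that $\mathrm{Err}_k=O(s_k)$.

\subsection{Rate in ergodic sense}
\begin{theorem}
We have $\sum_k\mathrm{Err}_k<\infty$. The average $\bar u^t=\frac1t\sum_{k=1}^tu^k$ satisfies $\|A\bar u^t-b\|+|F(\bar u^t)-F^*|=O(1/t)$.
\end{theorem}

\begin{proof}
The first claim follows from $\sum_ks_k<\infty$. By convexity, $\|A\bar u^t-b\|$ and $F(\bar u^t)-F^*$ are at most $\frac1t\sum_k\mathrm{Err}_k$. Finally, $F(\bar u^t)-F^*\ge-\|p^*\|\|A\bar u^t-b\|$.
\end{proof}

\subsection{Rate in non-ergodic sense}
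With varying cores the steps need not decrease. The next lemma shows that they can grow only by a bounded factor.

\begin{lemma}\label{quasi}
Let \eqref{Ha} and \eqref{Hb} hold with $\omega_k=1$, and let $\ip{y_k-y_l}{x_k-x_l}\ge0$ for all $k,l$. Then $s_j\le\Gamma_1s_k$ for all $k\le j$, where $\Gamma_1$ depends only on $d$ and $C$.
\end{lemma}

\begin{proof}
We may assume $s_j>s_k$, and then $s_k>0$ by Lemma~\ref{length}. Put $M=14C^3$, and let $T\ge0$ be the largest integer with $s_k\le M^{-T}s_j$. It suffices to bound $T$.

For $1\le t\le T$, let $k_t$ be the last index in $[k,j]$ with $s_{k_t}\le M^{-t}s_j$. Then $k_t<j$, and $s_i>M^{-t}s_j\ge s_{k_t}$ for $k_t<i\le j$. Moreover $s_{k_t}\ge s_{k_t+1}/(2C)>M^{-t}s_j/(2C)$. Define
\[
S_t=\sum_{i=k_t+1}^js_i\ge Ms_{k_t},\qquad \nu_t=\frac{y_{k_t}}{s_{k_t}},\qquad z_t=\frac{x_{k_t}-x_j}{S_t}.
\]
Then $\|\nu_t\|\le C$ and $\|z_t\|\le1$. By \eqref{Hb},
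\begin{equation}\label{sand}
s_{k_t}S_t\le Q(k_t,j)\le s_{k_t}S_t\big(\ip{\nu_t}{z_t}+C/M\big)\le2Cs_{k_t}S_t .
\end{equation}
In particular, $\ip{\nu_t}{z_t}\ge1-C/M$.

Let $t<l\le T$. Then $k_l\le k_t$ and $s_{k_l}/s_{k_t}\le2C/M$. Since $Q(k_t,j)\le Q(k_l,j)$, \eqref{sand} gives $S_t/S_l\le4C^2/M$. By monotonicity,
\[
\ip{y_{k_t}}{x_{k_l}-x_j}\le\ip{y_{k_l}}{x_{k_l}-x_{k_t}}+\ip{y_{k_t}}{x_{k_t}-x_j}\le Cs_{k_l}S_l+Cs_{k_t}S_t .
\]
Dividing by $s_{k_t}S_l$ yields $\ip{\nu_t}{z_l}\le6C^3/M$. Hence $\|\nu_l-\nu_t\|\ge\ip{\nu_l-\nu_t}{z_l}\ge1-7C^3/M=\frac12$. The $\nu_t$ are thus $\frac12$-separated points in a ball of radius $C$, and comparing volumes gives $T\le(4C+1)^d$.
\end{proof}

\begin{theorem}\label{last}
For every sequence of cores satisfying Assumption~\ref{A2},
\[
\mathrm{Err}_t=o(1/t)\qquad\mbox{and}\qquad\|u^t-u^{t-1}\|^2+\|p^t-p^{t-1}\|^2=o(1/t^2).
\]
\end{theorem}

\begin{proof}
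The operator $(u,p)\mapsto(\partial_uL_\gamma(u,p),\,b-Au)$ is monotone, so Lemma~\ref{quasi} applies to \eqref{scale}. Therefore $\frac t2s_t\le\Gamma_1\sum_{t/2\le k\le t}s_k\to0$.
\end{proof}

\section{Convergence Analysis for General Nonsmooth Terms}
\subsection{Limits of constant parameters}
Let $B>\beta$ and $\kappa=(B+\beta)/2$. Suppose that two vectors $\Delta\ne0$ and $z$ satisfy
\begin{equation}\label{disc}
\|z-\kappa\Delta\|\le\tfrac12(B-\beta)\|\Delta\| .
\end{equation}
Then $M\Delta=z$ for some symmetric $M$ with $\beta I\preceq M\preceq BI$. Indeed, take $M=\kappa I+\frac{\|z-\kappa\Delta\|}{\|\Delta\|}O$, where $O$ is a symmetric orthogonal matrix that sends the direction of $\Delta$ to that of $z-\kappa\Delta$.

Both examples have $G=0$ and $b=0$, and identify $\RR^2$ with $\mathbf C$. For $\varphi\in(0,\pi)$ and $t=\cot(\varphi/2)$, consider
\begin{equation}\label{orbit}
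u^k=e^{\ii k\varphi}u^0,\qquad p^k=\frac{\rho Au^k}{1-e^{-\ii\varphi}}=-\frac\rho2(1+\ii t)Au^{k+1}.
\end{equation}
This sequence obeys the dual update. Suppose that \eqref{disc} holds for every $k$ with
\[
\Delta=u^k-u^{k-1},\qquad z=-\epsilon\big(\xi^k+A^\top(p^{k-1}+\gamma Au^{k-1})\big),\qquad \xi^k\in\partial H(u^k).
\]
Then \eqref{orbit} is generated by VAPP-AL with admissible cores $K^k(u)=\frac12\ip{u}{M_ku}$. If $Au^0\ne0$, its infeasibility $\|Au^k\|$ is a positive constant.

\begin{example}[The dual step must be small]\label{ex1}
Let $J=0$, $U=[-1,1]^2$ and $A=\theta^{-1}I$. Assumptions~\ref{A1} and~\ref{A3} hold, and so do the assumptions of \cite{ZZJ}. Suppose that
\[
\epsilon\gamma\|A\|^2\le\beta,\qquad \frac{2(B+\beta)}{(B-\beta)^2}\,\frac{\epsilon\gamma^2}{\theta^2}\le\rho\le2\gamma .
\]
With $u^0=\frac12$ and $\xi^k=0$, we get
\[
\frac z\Delta=\frac{\epsilon}{\theta^2}\Big(\frac\rho4(1+t^2)+\frac\gamma2+\frac{\ii\gamma t}2\Big).
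\]
At $t=0$ the real part is at most $\beta$, so it equals $\kappa$ for some $t>0$. For this $t$ we have $t^2\le4\kappa\theta^2/(\epsilon\rho)$. The squared imaginary part is then at most $\kappa\epsilon\gamma^2/(\theta^2\rho)\le(B-\beta)^2/4$. So \eqref{disc} holds, and VAPP-AL does not converge.

The values $\theta=\beta=\gamma=\rho=1$, $B=5$, $\epsilon=\frac12$ satisfy both these conditions and \eqref{old}. This disproves \cite[Theorem 2]{ZZJ}. Moreover, for $B\ge2\beta$ we have $2(B+\beta)/(B-\beta)^2\le12/B$. Taking $\epsilon$ small, we see that the factor $1/36$ in the upper bound on $\rho$ in \eqref{par} cannot be replaced by $12$.
\end{example}

\begin{example}[One problem defeats all constant parameters]\label{ex2}
Let $N=1$, let $U$ be the closed unit ball of $\mathbf C^2$, and let $A$ be the projection onto the second coordinate. Let $\{(\lambda_j,\tau_j)\}_{j\ge1}$ be dense in $(0,\infty)\times\RR$. Put $\sigma_j=1/j$, $\zeta_j=\ii\lambda_j-\sigma_j\tau_j$ and
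\[
x_j=r_j(1,\sigma_j),\qquad \xi_j=r_j(\sigma_j^2-\sigma_j\zeta_j,\ \zeta_j),\qquad \delta_j=\tfrac12r_j^2\sigma_j^2 .
\]
The Hermitian product $\xi_j^*x_j$ equals $2\delta_j$. Choose $r_j\in(0,\frac12]$ recursively, so small that $\|\xi_j\|\le1$ and $\|\xi_j\|\|x_l\|+\|\xi_l\|\|x_j\|\le\delta_l$ for all $l<j$. Define
\[
J(u)=\sup_j\big(|\xi_j^*u|-\delta_j\big).
\]
This function is convex and $1$-Lipschitz, and $J\ge0=J(0)$. So Assumption~\ref{A1} and the assumptions of \cite{ZZJ} hold.

At the point $e^{\ii\psi}x_j$, the $j$-th term equals $\delta_j$, earlier terms are nonpositive, and later terms are at most $\delta_j$. Hence $e^{\ii\psi}\xi_j\in\partial H(e^{\ii\psi}x_j)$ for every real $\psi$.

Now let $\epsilon,\gamma,\rho>0$ and $B>\beta$ be arbitrary. In \eqref{orbit} take $u^0=x_j$ and $t=2\lambda_j/(\rho\sigma_j)$, and let $\xi^k=e^{\ii k\varphi}\xi_j$. After division by $r_j\sigma_je^{\ii k\varphi}$, the vectors $\Delta$ and $z$ become
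\[
\frac{1-e^{-\ii\varphi}}{\sigma_j}\,(1,\sigma_j)\qquad\mbox{and}\qquad\epsilon\big(\zeta_j-\sigma_j,\ \tau_j+\tfrac\rho2-\gamma e^{-\ii\varphi}\big),
\]
which do not depend on $k$. Put $\lambda=\sqrt{\kappa\rho/\epsilon}$, and let $j\to\infty$ along a subsequence with $(\lambda_j,\tau_j)\to(\lambda,\gamma-\rho/2)$. Then $\varphi/\sigma_j\to\rho/\lambda$. The two vectors tend to $(\ii\rho/\lambda,0)$ and to $(\ii\epsilon\lambda,0)=\kappa(\ii\rho/\lambda,0)$. So \eqref{disc} holds for some $j$, and the corresponding run of VAPP-AL has no feasible cluster point.
\end{example}

\subsection{Convergence with increasing penalty}
By Example~\ref{ex2}, a theorem for general $J$ must let the parameters change. A schedule fixed in advance is enough.

\begin{theorem}\label{general}
Let Assumptions~\ref{A1} and~\ref{A2} hold, let $U$ be bounded, and let $b\in\operatorname{int}A(\dom H)$. Fix $\alpha\in(\frac12,1)$, $\gamma>0$ and $0<\epsilon\le\beta/(B_G+\gamma\|A\|^2)$. Run iteration $k$ of VAPP-AL with the parameters
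\[
\gamma_k=\gamma k^\alpha,\qquad \epsilon_k=\epsilon k^{-\alpha},\qquad \rho_k=\gamma_{k+1}-\gamma_k .
\]
Then $\sum_k\|u^k-u^{k-1}\|<\infty$, and $u^k$ converges to a solution of (P). The sequence $\{p^k\}$ is bounded, and all its cluster points are Lagrange multipliers. In particular, $(u^k,p^k)$ converges to a saddle point if the multiplier is unique.
\end{theorem}

The multiplier is unique for almost every admissible $b$, because the optimal value is a convex, hence almost everywhere differentiable, function of $b$.

\begin{proof}
Replacing $J$ by $J+\ip{p^*}{A\cdot-b}-F^*$ and $p$ by $p-p^*$, we may assume that $p^*=0$ and $F\ge0=F(u^*)$. Lemma~\ref{step} applies to iteration $k$ with $\epsilon_k$ and $\gamma_k$. So $\|g^k\|=O(k^{\alpha/2}e_k)$ and $\|u^k-u^{k-1}\|=O(k^{-\alpha/2}e_k)$. Put $q^k=p^{k-1}+\gamma_ka^k$ and $\lambda_k=\rho_k/\gamma_k$. Then
\[
p^k=(1-\lambda_k)p^{k-1}+\lambda_kq^k,\qquad \lambda_k\le1/k,\qquad \textstyle\sum_k\lambda_k=\infty .
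\]
Since $g^k\in\partial_uL(u^k,q^k)$, we have, with $R=\operatorname{diam}U$,
\begin{equation}\label{sub}
\ip{q^k}{a^k}\le F(u^k)+\ip{q^k}{a^k}\le L(x,q^k)+R\|g^k\|\qquad(x\in U).
\end{equation}
Let $W_k=L_{\gamma_k}(u^k,p^{k-1})$ and $V_k=L_{\gamma_{k+1}}(u^k,p^k)$. Then
\begin{equation}\label{VW}
V_k=W_k+\tfrac32\rho_k\|a^k\|^2,\qquad W_{k+1}\le V_k-\tfrac12e_{k+1}^2 .
\end{equation}

\emph{Step 1: the multipliers are bounded.} Let $Z_k=V_k+\|p^k\|^2/\gamma_{k+1}$, so that $Z_k\ge\|p^k\|^2/(2\gamma_{k+1})$. We have
\[
\big(\|p^k\|^2-\|p^{k-1}\|^2\big)/\gamma_k=2\lambda_k\ip{q^k}{a^k}-(2-\lambda_k)\rho_k\|a^k\|^2 .
\]
For $k\ge2$, this identity, \eqref{VW}, and \eqref{sub} with $x=u^*$ give
\[
Z_k-Z_{k-1}\le-\tfrac12e_k^2+2R\lambda_k\|g^k\|\le-\tfrac14e_k^2+O(k^{\alpha-2}).
\]
As $\alpha<1$, the sequence $Z_k$ is bounded and $\sum_ke_k^2<\infty$. Hence $\|p^{k-1}\|/\gamma_k\to0$, and $\sum_k\lambda_k\|g^k\|<\infty$ by the Cauchy--Schwarz inequality.

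By the interior condition and convexity, there are $r_0>0$ and $F_0$ such that every vector of norm at most $r_0$ equals $Ax-b$ for some $x$ with $F(x)\le F_0$. If $q^k\neq0$, choose $Ax-b=-r_0q^k/\|q^k\|$ in \eqref{sub}. Since $a^k=(q^k-p^{k-1})/\gamma_k$, this gives
\[
\big(r_0-\|p^{k-1}\|/\gamma_k\big)\|q^k\|\le F_0+R\|g^k\| .
\]
So $\|q^k\|\le C_2(1+\|g^k\|)$ for all $k$ and some $C_2$. Then $\|p^k\|\le\max\{\|p^{k-1}\|,C_2\}+C_2\lambda_k\|g^k\|$, so $\{p^k\}$ is bounded. Consequently
\begin{equation}\label{small}
\rho_k\|a^k\|^2=(\lambda_k/\gamma_k)\|q^k-p^{k-1}\|^2=O(k^{-1-\alpha}+e_k^2/k).
\end{equation}

\emph{Step 2: finite length.} For $j\ge k$,
\[
W_j-L_{\gamma_k}(u^j,p^{k-1})=\sum_{i=k}^{j-1}\rho_i\big(\ip{a^i}{a^j}+\tfrac12\|a^j\|^2\big)\ge-\frac12\sum_{i=k}^{j-1}\rho_i\|a^i\|^2 .
\]
The subgradient inequality and \eqref{VW} therefore give
\[
\ip{g^k}{u^k-u^j}\ge W_k-L_{\gamma_k}(u^j,p^{k-1})\ge\frac12\sum_{i=k+1}^je_i^2-2\sum_{i=k}^{j-1}\rho_i\|a^i\|^2 .
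\]
By \eqref{small}, there is $C_3$ such that $8\rho_i\|a^i\|^2\le e_i^2+C_3i^{-1-\alpha}$ for all large $i$. Now put $s_k=(e_k^2+k^{-1-\alpha})^{1/2}$. For large $k$ and all $j\ge k$, we obtain
\[
\sum_{i=k+1}^js_i^2\le4\ip{g^k}{u^k-u^j}+(1+C_3)k^{-1/2}\sum_{i=k+1}^ji^{-1/2-\alpha}+(1+C_3)s_k^2 .
\]
Since $\alpha>\frac12$, we may define
\[
x_k=\Big(u^k,\ \sum_{i>k}i^{-1/2-\alpha}\Big),\qquad y_k=\big(4g^k,\ (1+C_3)k^{-1/2}\big),\qquad \omega_k=\max\{1,\sqrt{\epsilon/\beta}\}\,k^{-\alpha/2}.
\]
After finitely many terms are discarded, these sequences satisfy \eqref{Ha} and \eqref{Hb} for some $C$, and $\{x_k\}$ is bounded. Lemma~\ref{length} gives $\sum_kk^{-\alpha/2}e_k<\infty$. Thus $\{u^k\}$ has finite length and a limit $\bar u$, and $\sum_kk^{-\alpha}\|g^k\|<\infty$.

\emph{Step 3: optimality.} Since $\sum_kk^{-\alpha}=\infty$, we have $g^k\to0$ along a subsequence. Along it, $q^k$ is bounded and $a^k\to0$. So \eqref{sub} with $x=u^*$ gives $F(u^k)\to0$ along this subsequence. By lower semicontinuity, $\bar u$ solves (P).

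The function $\chi(p)=-\min_xL(x,p)$ is finite, convex and nonnegative, and its zeros are exactly the multipliers. By \eqref{sub},
\[
\chi(q^k)\le R\|g^k\|-\ip{q^k}{a^k}\le R\|g^k\|+\|p^{k-1}\|^2/(4\gamma_k),
\]
so $\sum_k\lambda_k\chi(q^k)<\infty$. Convexity gives $\chi(p^k)\le(1-\lambda_k)\chi(p^{k-1})+\lambda_k\chi(q^k)$. As $\sum_k\lambda_k=\infty$, it follows that $\chi(p^k)\to0$. Since $\chi$ is continuous, every cluster point of $\{p^k\}$ is a multiplier.
\end{proof}

\section{Conclusion}
VAPP-AL tolerates arbitrary changes of its core function, but not under the parameter rule \eqref{old}. With the exchange property, the rule \eqref{par} gives convergence to a saddle point, finite length and an $o(1/t)$ last-iterate error, for every smooth convex coupling term. For general nonsmooth terms no constant rule works, while an increasing penalty gives primal convergence on bounded sets.

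Some limits remain. The constants $\Gamma_0$ and $\Gamma_1$ grow very quickly with the dimension, so the $o(1/t)$ rate is an asymptotic statement for a fixed problem. We do not know whether the lower bound on $\rho$ in \eqref{par} is needed. Theorem~\ref{general} does not cover unbounded $U$, and it does not assert convergence of $p^k$ when the multiplier is not unique.

\end{document}
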